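# A Characterization of Closed Faces of the Base Polyhedron on an Arbitrary Ground Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige characterized the faces of the base polyhedron $B(f)$ of a finite submodular system by lattices of tight sets. We remove the finiteness of the ground set. For a submodular function on any lattice of sets, with finitely additive bases and setwise convergence, we show that every nonempty closed face is again a base polyhedron, and we characterize these faces by nearly tight finite chains. When the lattice is Boolean, the nonempty closed faces correspond anti-isomorphically to classes of Cauchy nets of finite chains, defined from the values of $f$ alone. We also determine how far tight sets suffice. Fujishige's correspondence and his three conditions extend to summable bases on a countable ground set, for restrictions of continuous submodular functions to closed sublattices. On a standard probability space the correspondence holds for all continuous submodular functions if and only if the measure is purely atomic. On an atomless space, generating the least closed face through a base can take more steps than any prescribed countable ordinal.

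## 1. Introduction

Let $E$ be a nonempty set, finite or infinite. Let $\mathcal D$ be a lattice of subsets of $E$ with $\emptyset,E\in\mathcal D$, and let $\mathcal A$ be the algebra of sets it generates. Consider $f:\mathcal D\to R$ with $f(\emptyset)=0$ and

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in\mathcal D).\tag{1.1}$$

The *base polyhedron* of the submodular system $(\mathcal D,f)$ is

$$B(f)=\{x\mid x:\mathcal A\to R\text{ is finitely additive},\ \forall X\in\mathcal D: x(X)\le f(X),\ x(E)=f(E)\},\tag{1.2}$$

with the topology of convergence on each member of $\mathcal A$. For a base $x$ and a family $\mathcal D_0\subseteq\mathcal D$ put

$$\mathcal D(x)=\{X\in\mathcal D\mid x(X)=f(X)\},\qquad F(\mathcal D_0)=\{x\in B(f)\mid \mathcal D_0\subseteq\mathcal D(x)\}.\tag{1.3}$$

The members of the lattice $\mathcal D(x)$ are called *tight* for $x$. For finite $E$, Fujishige [11, Theorems 3.2 and 3.13] proved that $\mathcal D_0\mapsto F(\mathcal D_0)$ is an anti-isomorphism from the lattices $\mathcal D(x)$ onto the nonempty faces. He recognized these lattices by three conditions: modularity, connectedness of minors, and a saturation property.

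We extend this theory to infinite $E$. Section 2 contains definitions and two lemmas. In Section 3 we characterize the nonempty closed faces of $B(f)$ with no further assumption on $(\mathcal D,f)$ (Theorem 3.2). For Boolean $\mathcal D$ we obtain an anti-isomorphism in which Cauchy nets of chains replace lattices of tight sets (Theorem 3.4). In Section 4 we prove Fujishige's theorems for summable bases on countable sets, under a continuity assumption which is automatic for finite sets (Theorem 4.2). We also show that on every standard probability space that is not purely atomic, tight sets can fail to distinguish $B(f)$ from one of its extreme points (Theorem 4.3). Section 5 treats the closure operation.

The finite theory has been developed further for generalized permutohedra [1], [16] and bisubmodular polyhedra [3]; see also [12]. Infinite base polyhedra go back to Choquet [8] and were studied as cores of convex games, for example by Delbaen [9]. Lovász [14] developed their combinatorial theory and asked about their extreme points (Problem 10.4). Recent work treats exposed points for graphings [4], extreme bases that are restrictions of a given measure [5], [7], and extreme submodular flows [19]. These results concern single points, and we know of no earlier description of the closed faces of all dimensions. For general compact convex sets, annihilators and closures of faces were studied by Ellis [10] and Roy [17]. The duality arguments below are of that classical kind. What is added is that submodularity passes to faces and that the dual variables can be taken to be chains.

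## 2. Definitions and Preliminaries

### Set Functions and Their Extensions

We put $f=+\infty$ on $\mathcal A-\mathcal D$. Accordingly, a *submodular function* will mean a map $h:\mathcal A\to R\cup\{+\infty\}$ satisfying (1.1), with $h(\emptyset)=0$ and $h(E)$ finite.

Let $V$ be the space of $\mathcal A$-measurable functions with finitely many values. It is spanned by the characteristic functions $\chi_X$ $(X\in\mathcal D)$. Its algebraic dual $V^*$ is the space of finitely additive real functions on $\mathcal A$. A nonempty closed convex set $K\subseteq V^*$ is determined by its *support function* $u\mapsto\sup_{x\in K}x(u)$ on $V$.

For a set function $g$ with $g(\emptyset)=0$ and $g(E)$ finite, the Choquet–Lovász extension to $V$ is defined by

$$\hat g(u)=\int_0^\infty g(\{u\ge\lambda\})\,d\lambda\quad(u\ge0),\qquad \hat g(u+c)=\hat g(u)+c\,g(E)\quad(c\in R).\tag{2.1}$$

We use two standard facts.

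**(P1)** If $h$ is submodular, then $\hat h$ is sublinear and is *submodular on $V$*, that is, $\hat h(u\vee v)+\hat h(u\wedge v)\le\hat h(u)+\hat h(v)$. Moreover, $x\in B(h)$ if and only if $x\le\hat h$ on $V$.

**(P2)** If $h$ is submodular and finite on $\mathcal A$, then $B(h)$ is compact. Every sublattice containing $\emptyset,E$ on which $h$ is modular, in particular every such chain, is tight for some base. Hence $\hat h$ is the support function of $B(h)$.

Each instance of (P1) involves finitely many sets and belongs to the finite theory [12], [13]. Statement (P2) follows from the greedy algorithm on finite subalgebras and Tychonoff's theorem, since $h(E)-h(E-A)\le x(A)\le h(A)$; compare [14, Section 5].

The next lemma is essentially known ([8]; for finite $E$ see [15]).

**Lemma 2.1.** Let $K\subseteq B(f)$ be nonempty and convex, and suppose its support function $p$ is submodular on $V$. Then $h(A)=p(\chi_A)$ is submodular, $p=\hat h$, and the closure of $K$ is $B(h)$.

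**Proof:** Clearly $h$ is submodular and $K\subseteq B(h)$, so $p\le\hat h$. Equality holds at functions with at most two values. If $u$ has more values, let $c$ be one that is neither the largest nor the smallest. By induction on the number of values,

$$\hat h(u)+cf(E)=\hat h(u\vee c)+\hat h(u\wedge c)=p(u\vee c)+p(u\wedge c)\le p(u)+cf(E).$$

Thus $p=\hat h$, and the last assertion follows from (P1). Q.E.D.

### Chains and Minors

From now on a *chain* is a finite chain $C:\emptyset=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_k=E$ in $\mathcal D$. The direct sum of the minors along $C$, and the *slack* of $C$ at a base $x$, are

$$f_C(A)=\sum_{i=1}^k\{f(S_{i-1}\cup(A\cap S_i))-f(S_{i-1})\},\qquad s_x(C)=\sum_{S\in C}\{f(S)-x(S)\}.\tag{2.2}$$

The function $f_C$ is submodular, $f_C\le f$, and $f_C(E)=f(E)$. Summing the constraints for the sets $S_{i-1}\cup(A\cap S_i)$ gives

$$x(A)\le f_C(A)+s_x(C)\qquad(x\in B(f),\ A\in\mathcal A).\tag{2.3}$$

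Since $f_C(S_i)=f(S_i)$ and $f_C(E-S_i)=f(E)-f(S_i)$, we get $B(f_C)=F(C)$.

We pass from functions to chains by the usual rounding at a random threshold.

**Lemma 2.2.** Let $g:\mathcal A\to R$ satisfy $g\le f$, $g(\emptyset)=0$ and $g(E)=f(E)$, and put $\tau=f-g$. For $A_1,\dots,A_n\in\mathcal A$ and $t>0$,

$$\inf_{w\in V}\Big[\sum_{j=1}^n\{\hat f(\chi_{A_j}+w)-\hat g(w)\}+t\hat\tau(w)\Big]=\inf_C\Big[\sum_{j=1}^nf_C(A_j)+(n+t)\sum_{S\in C}\tau(S)\Big].\tag{2.4}$$

**Proof:** Denote the left bracket by $J(w)$. It is unchanged when a constant is added to $w$. For $w\ge0$, (2.1) gives $J(w)=\int_0^1J(\lfloor w+\theta\rfloor)\,d\theta$. So it suffices to consider integer-valued $w$ with minimum $0$ and $J(w)<\infty$.

The sets $W_m=\{w\ge m\}$ then belong to $\mathcal D$. With $M=\max w$,

$$J(w)=\sum_{m=1}^{M+1}\Big[\sum_j\{f(W_m\cup(A_j\cap W_{m-1}))-f(W_m)\}+(n+t)\tau(W_m)\Big].$$

A term with $W_m=W_{m-1}$ is nonnegative. The other terms add up to the right bracket of (2.4) for the chain of distinct sets $W_m$. Finally, every chain $C$ occurs without repetitions, for $w=\sum_{S\in C}\chi_S-1$. Q.E.D.

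### Faces

A *face* is a convex subset $F\subseteq B(f)$ that contains both ends of every segment of $B(f)$ having an inner point in $F$. The least face containing a base $x$ is

$$G(x)=\{y\in B(f)\mid x+\eta(x-y)\in B(f)\text{ for some }\eta>0\}\tag{2.5}$$

(see [2]). A convex set $F\subseteq B(f)$ is a face if and only if $G(x)\subseteq F$ for all $x\in F$. For convex $F$ the sets $G(x)$ $(x\in F)$ form a directed family, because $G(\frac12(x+x'))$ contains $G(x)$ and $G(x')$.

## 3. A Characterization of Closed Faces of the Base Polyhedron

For $x\in B(f)$ and $A\in\mathcal A$ define

$$f_x(A)=\sup_{\varepsilon>0}\ \inf\{f_C(A)\mid s_x(C)<\varepsilon\}.\tag{3.1}$$

**Lemma 3.1.** The function $f_x$ is submodular, $\hat f_x$ is the support function of $G(x)$, and $B(f_x)$ is the closure of $G(x)$.

**Proof:** Replacing $f$ by $f-x$, we assume $x=0$, so that $f\ge0$ and $f(E)=0$. Then $G(0)$ is the increasing union of the sets

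$$K_t=\{y\in V^*\mid\forall X\in\mathcal D:\ -tf(X)\le y(X)\le f(X)\}\qquad(t>0).$$

Put

$$p_t(u)=\inf_{w\in V}\{\hat f(u+w)+t\hat f(w)\}.\tag{3.2}$$

This function is nonnegative and sublinear. It is finite, since every $u$ is a difference of two nonnegative combinations of the $\chi_X$ $(X\in\mathcal D)$. Every $y\in K_t$ satisfies $y\le p_t$, and the converse follows by taking $w=0$ and $w=-u$. By the Hahn–Banach theorem $p_t$ is the support function of $K_t$. Hence $p=\sup_tp_t$ is that of $G(0)$.

Given $u_1,u_2,w_1,w_2\in V$, put $w=w_1+w_2$. By (P1),

$$\begin{aligned}p_t(u_1\vee u_2)+p_t(u_1\wedge u_2)&\le\hat f((u_1\vee u_2)+w)+\hat f((u_1\wedge u_2)+w)+2t\hat f(w)\\&\le\hat f(u_1+w)+\hat f(u_2+w)+2t\hat f(w)\\&\le\sum_{i=1}^2\{\hat f(u_i+w_i)+(2t+1)\hat f(w_i)\}.\end{aligned}$$

Therefore

$$p_t(u_1\vee u_2)+p_t(u_1\wedge u_2)\le p_{2t+1}(u_1)+p_{2t+1}(u_2).\tag{3.3}$$

Letting $t\to\infty$, we see that $p$ is submodular on $V$.

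By Lemma 2.1 it remains to show $p(\chi_A)=f_0(A)$. Lemma 2.2 with $g=0$ gives

$$p_t(\chi_A)=\inf_C\{f_C(A)+(1+t)s_0(C)\}.$$

Let $m(\varepsilon)$ be the infimum in (3.1). Since $f_C(A)+s_0(C)\ge0$ by (2.3),

$$\min\{m(\varepsilon),t\varepsilon\}\le p_t(\chi_A)\le m(\varepsilon)+(1+t)\varepsilon.$$

Let $t\to\infty$ in the first inequality and $\varepsilon\to0$ in the second. Q.E.D.

For a nonempty face $F$ write $f_F(A)=\sup_{x\in F}x(A)$.

**Theorem 3.2.** Let $(\mathcal D,f)$ be any submodular system.

(i) For every nonempty face $F$ of $B(f)$, the function $f_F$ is submodular, $\hat f_F$ is the support function of $F$, and $B(f_F)$ is the closure of $F$.

(ii) A nonempty set $F\subseteq B(f)$ is a closed face if and only if $F=B(h)$ for a submodular function $h$ with the following property. For every $x\in F$, every $A$ with $h(A)<\infty$ and every $\varepsilon>0$, there is a chain $C$ such that

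$$s_x(C)<\varepsilon,\qquad f_C(A)<h(A)+\varepsilon.\tag{3.4}$$

For a closed face one may take $h=f_F$.

**Proof:** (i) The face $F$ is the directed union of the $G(x)$ $(x\in F)$. Its support function is the supremum of the directed family $\hat f_x$, and so is submodular on $V$. Apply Lemma 2.1.

(ii) The stated property says that $f_x\le h$ for all $x\in F$.

*"If" part.* The set $F=B(h)$ is closed and convex, and $G(x)\subseteq B(f_x)\subseteq B(h)$ for all $x\in F$.

*"Only if" part.* By (i), $F=B(f_F)$. Since $G(x)\subseteq F$, Lemma 3.1 gives $f_x\le f_F$ for all $x\in F$. Q.E.D.

We next suppose that $\mathcal D=\mathcal A$. In this case all reference to bases can be removed from (3.4). For a submodular $h\le f$ with $h(E)=f(E)$, put

$$\sigma(C,h)=\sum_{S\in C}\{f(S)+h(E-S)-f(E)\}=\max_{x\in B(h)}s_x(C).\tag{3.5}$$

The second equality is (P2) for the chain of complements. By (2.3),

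$$h(A)\le f_C(A)+\sigma(C,h).\tag{3.6}$$

**Lemma 3.3.** Suppose $\mathcal D=\mathcal A$. Let $F$ be a nonempty closed face and $h=f_F$. For any $A_1,\dots,A_n\in\mathcal A$ and $\varepsilon>0$ there is a chain $C$ with $\sigma(C,h)<\varepsilon$ and $f_C(A_j)<h(A_j)+\varepsilon$ for all $j$.

**Proof:** Put $g(A)=f(E)-h(E-A)$ and $\tau=f-g\ge0$. Then $-\hat g(w)=\hat h(-w)$ and $\sum_{S\in C}\tau(S)=\sigma(C,h)$. Consider

$$q(u)=\inf_w\{\hat f(u+w)-\hat g(w)+\hat\tau(w)\}=\inf_w\{\hat f(u+w)+2\hat h(-w)+\hat f(w)\}.$$

This function is sublinear, and $\hat h\le q\le\hat f$.

Let $y\in V^*$ satisfy $y\le q$. Then $y\in B(f)$, and $y(u)\le2\hat h(u)+\hat f(-u)$ for all $u$. The last expression is the support function of the compact convex set $2F-B(f)$. Hence $\frac12(y+z)\in F$ for some base $z$, and so $y\in F$. By the Hahn–Banach theorem, $q=\hat h$.

Put $e_j(w)=\hat f(\chi_{A_j}+w)-\hat g(w)-h(A_j)\ge0$ and $\delta=\varepsilon/(n(n+1))$. Choose $w_j$ with $e_j(w_j)+\hat\tau(w_j)<\delta$, and let $w=\sum_jw_j$. Since $\hat f$ and $-\hat g$ are subadditive,

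$$e_j(w)\le e_j(w_j)+\sum_{i\ne j}\hat\tau(w_i)<n\delta,\qquad\hat\tau(w)<n\delta.$$

Lemma 2.2 with $t=1$ now gives a chain $C$ with

$$\sum_j\{f_C(A_j)+\sigma(C,h)-h(A_j)\}+\sigma(C,h)<\varepsilon.$$

All the terms are nonnegative by (3.5) and (3.6). Q.E.D.

For two chains define $d(C,C')=\sigma(C,f_{C'})$. This number is computed from finitely many values of $f$, and it vanishes exactly when $F(C')\subseteq F(C)$. For nets of chains $\mathbf C=(C_i)$ and $\mathbf C'=(C'_j)$ write

$$\mathbf C\preceq\mathbf C'\iff\lim_i\ \limsup_j\ d(C_i,C'_j)=0.\tag{3.7}$$

Call $\mathbf C$ a *Cauchy net* if $\mathbf C\preceq\mathbf C$, and put

$$F(\mathbf C)=\{x\in B(f)\mid\lim_is_x(C_i)=0\}.\tag{3.8}$$

**Theorem 3.4.** Suppose $\mathcal D=\mathcal A$.

(i) For a Cauchy net $\mathbf C$, the functions $f_{C_i}$ converge at every set to a submodular function $h$, and $F(\mathbf C)=B(h)$ is a nonempty closed face.

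(ii) Every nonempty closed face is $F(\mathbf C)$ for a Cauchy net $\mathbf C$. If $B(f)$ is metrizable, $\mathbf C$ may be taken to be a sequence.

(iii) For Cauchy nets, $\mathbf C\preceq\mathbf C'$ if and only if $F(\mathbf C')\subseteq F(\mathbf C)$.

Thus $\preceq$ is a preorder on Cauchy nets, and its equivalence classes form a poset anti-isomorphic with the poset of nonempty closed faces.

**Proof:** (i) Since $f(E)-f(E-A)\le f_C(A)\le f(A)$, the functions $f_C$ lie in a compact product of intervals. Let $h$ be a cluster point of $(f_{C_i})$. It is submodular, $h\le f$, $h(E)=f(E)$, and

$$\sigma(C_i,h)\le\limsup_jd(C_i,C_j)\longrightarrow0.\tag{3.9}$$

By (3.5), $B(h)\subseteq F(\mathbf C)$. Conversely, (2.3) gives $x(A)\le\liminf_if_{C_i}(A)\le h(A)$ for $x\in F(\mathbf C)$. So $F(\mathbf C)=B(h)$.

By (P2) this set is nonempty and closed and determines $h$. Hence the cluster point is unique and the net converges. The set is a face because each $s_x(C_i)$ is a nonnegative affine function of $x\in B(f)$.

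(ii) Let $F$ be the face and $h=f_F$. Index the chains of Lemma 3.3 by the pairs $(\{A_1,\dots,A_n\},\varepsilon)$. Then $\sigma(C_i,h)\to0$, and $f_{C_i}\to h$ by (3.6). Hence $\lim_jd(C_i,C_j)=\sigma(C_i,h)\to0$. The net is Cauchy, and $F(\mathbf C)=F$ by (i).

If $B(f)$ is metrizable, countably many inequalities $x(A_j)\le h(A_j)$ define $F$ within $B(f)$, by the Lindelöf property. Choose $C_n$ for $A_1,\dots,A_n$ and $\varepsilon=1/n$. A cluster point $h'$ of $(f_{C_n})$ satisfies $h'\ge h$ by (3.6), and $B(h')\subseteq F$. So $h'=h$, and we conclude as before.

(iii) Let $h,h'$ be the limits given by (i). Then $\lim_jd(C_i,C'_j)=\sigma(C_i,h')$. If this tends to $0$, then $B(h')\subseteq F(\mathbf C)$ by (3.5). If $B(h')\subseteq B(h)$, then $\sigma(C_i,h')\le\sigma(C_i,h)\to0$ by (3.9). Q.E.D.

For finite $E$ the faces $F(C_i)$ along a Cauchy net are eventually constant, and we recover the description of faces by tight chains [11, Lemma 3.5].

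We return to an arbitrary $\mathcal D$ and extend the dimension formula [11, Theorem 3.4].

**Theorem 3.5.** Let $F$ be a nonempty closed face, $h=f_F$, and $\Sigma=\{A\in\mathcal A\mid h(A)+h(E-A)=f(E)\}$.

(i) $\Sigma$ is an algebra. For any $x\in F$, the closed affine hull of $F$ is $\{y\in V^*\mid\forall A\in\Sigma:y(A)=x(A)\}$.

(ii) If $F$ has finite dimension $r\ge1$, it is affinely isomorphic with the base polyhedron of a submodular system on at most $2r$ elements.

**Proof:** (i) The function $\kappa(A)=h(A)+h(E-A)-f(E)$ is nonnegative, symmetric and submodular, so its zeros form an algebra. By Theorem 3.2(i), $u\in V$ is constant on $F$ if and only if

$$0=\hat h(u)+\hat h(-u)=\int_R\kappa(\{u\ge\lambda\})\,d\lambda.$$

This means that $u$ is $\Sigma$-measurable.

(ii) Choose a finite subalgebra $\mathcal B$, generated by members of $\mathcal D$, such that restriction to $\mathcal B$ is injective on the affine hull of $F$. The image of $F$ is closed and has support function $\hat h$ on the $\mathcal B$-measurable functions. It is therefore the base polyhedron of $h$ restricted to $\mathcal B$.

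By [11, Corollary 3.10], the number of atoms of $\mathcal B$ exceeds the number of connected components by $r$. A one-element component gives a constant coordinate, and the other components have at most $2r$ elements altogether. Q.E.D.

## 4. The Range of the Characterization by Sublattices

### Countable Ground Sets

Give $2^E$ the product topology. In this subsection we assume:

**(A)** $E$ is finite or countable, $\mathcal D$ is closed in $2^E$, and $f$ is the restriction to $\mathcal D$ of a continuous real submodular function $\tilde f$ on $2^E$.

For finite $E$ this always holds. Take $\tilde f(X)=f(\bar X)+M|\bar X-X|$, where $\bar X$ is the least member of $\mathcal D$ containing $X$ and $M$ is large (cf. [18, Section 49.3]).

Let $B_1(f)$ be the set of $x\in\ell_1(E)$ satisfying the constraints in (1.2), with the norm topology. Here $F(\mathcal D_0)$ and $G(x)$ are formed in $B_1(f)$, and $\mathbf D=\{\mathcal D(x)\mid x\in B_1(f)\}$.

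Every base of $\tilde f$ satisfies $\tilde f(E)-\tilde f(E-X)\le x(X)\le\tilde f(X)$, and so is uniformly small on the sets avoiding a large finite set. Thus $B(\tilde f)\subseteq B_1(f)$. When $\mathcal D=2^E$, the sets $B(f)$ and $B_1(f)$ coincide, together with their topologies.

A closed sublattice $\mathcal D_0\ni\emptyset,E$ of $\mathcal D$ is closed under arbitrary unions and intersections. Let $\Pi(\mathcal D_0)$ be the partition of $E$ into classes of elements not separated by $\mathcal D_0$. For a class $T$, let $T^+$ be the least member of $\mathcal D_0$ containing $T$. Then $T^-=T^+-T$ is also in $\mathcal D_0$, being the union of the least members containing its elements. The *minor at $T$* is

$$f_T(Y)=f(T^-\cup Y)-f(T^-)\qquad(Y\subseteq T,\ T^-\cup Y\in\mathcal D).$$

It is *connected* if there is no partition of $T$ into nonempty $Y,Y'$ in its domain with $f_T(Y)+f_T(Y')=f_T(T)$.

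For $x\in B_1(f)$ the lattice $\mathcal D(x)$ is closed. As in the finite theory [6], [12], let $\operatorname{dep}(x,e)$ be its least member containing $e$. If $e'\in\operatorname{dep}(x,e)-\{e\}$, compactness gives

$$\inf\{f(X)-x(X)\mid X\in\mathcal D,\ e\in X,\ e'\notin X\}>0.\tag{4.1}$$

Consequently, for small $\eta>0$, we have $z+\eta(\chi_e-\chi_{e'})\in B_1(f)$ for all $z\in B_1(f)$ close to $x$.

**Lemma 4.1.** Under (A), the closure of $G(x)$ is $F(\mathcal D(x))$ for every $x\in B_1(f)$.

**Proof:** The set $F(\mathcal D(x))$ is a closed face containing $x$, so it contains the closure. Conversely, let $y\in F(\mathcal D(x))$. Let $Q$ consist of the $z\in F(\mathcal D(x))$ that lie coordinatewise between $x$ and $y$ and differ from $x$ in finitely many coordinates.

For $z\in Q$, the family $\{X\in\mathcal D\mid z(X)\ne x(X)\}$ is compact and misses $\mathcal D(x)$. So $f-x$ is bounded away from zero on it, and $z\in G(x)$. It therefore suffices to show $y\in\bar Q$.

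The set $\bar Q$ is compact in $\ell_1$. Choose $z\in\bar Q$ nearest to $y$, and suppose $z\ne y$. Take $e$ with $y(e)>z(e)$, and let $T$ be its class in $\Pi(\mathcal D(x))$. The set $X=T^-\cup\operatorname{dep}(z,e)\subseteq T^+$ is tight for $z$, and $T^-$ is tight for both $y$ and $z$. Hence $y(X-T^-)\le z(X-T^-)$. So some $e'\in T\cap\operatorname{dep}(z,e)$ has $y(e')<z(e')$.

Let $z_n\in Q$ tend to $z$. For small $\eta>0$ and large $n$, (4.1) shows that $z_n+\eta(\chi_e-\chi_{e'})\in Q$; the members of $\mathcal D(x)$ stay tight because $e,e'\in T$. The limit of these points is nearer to $y$ than $z$ is, a contradiction. Q.E.D.

**Theorem 4.2.** Assume (A). The map $\mathcal D_0\mapsto F(\mathcal D_0)$ is an anti-isomorphism from $\mathbf D$ onto the nonempty closed faces of $B_1(f)$. A sublattice $\mathcal D_0\ni\emptyset,E$ of $\mathcal D$ belongs to $\mathbf D$ if and only if it is closed in $2^E$ and the following hold.

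(i) $f$ is modular on $\mathcal D_0$.

(ii) $f_T$ is connected for each $T\in\Pi(\mathcal D_0)$.

(iii) If $X\in\mathcal D$ is a union of classes and $f(X)=\sum_{T\subseteq X}f_T(T)$, then $X\in\mathcal D_0$.

**Proof:** Let $F$ be a nonempty closed face and $(x_n)$ a dense sequence in it. Put $x=\sum\lambda_nx_n\in F$, where $\lambda_n>0$, $\sum\lambda_n=1$ and $\sum\lambda_n\|x_n\|<\infty$. Then $\mathcal D(x)$ consists of the sets tight throughout $F$. By Lemma 4.1,

$$F\subseteq F(\mathcal D(x))=\overline{G(x)}\subseteq F.$$

Also, for every base $x$, the sets tight throughout $F(\mathcal D(x))$ are exactly those in $\mathcal D(x)$. This proves the first assertion.

For the second, note that for closed $\mathcal D_0$ any $x\in F(\mathcal D_0)$ satisfies $x(T)=f_T(T)$ and $x(Y)\le f_T(Y)$.

*"Only if" part.* Let $\mathcal D_0=\mathcal D(x)$. Closedness, (i) and (iii) are immediate. If a partition $\{Y,Y'\}$ of $T$ violated (ii), then $x(Y)=f_T(Y)$, and the tight set $T^-\cup Y$ would split $T$.

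*"If" part.* By (i) and (P2) applied to $\tilde f$, the closed face $F=F(\mathcal D_0)$ is nonempty. In particular, the sums in (iii) converge absolutely. Choose $x\in F$ as in the first paragraph, so that $\mathcal D_0\subseteq\mathcal D(x)$, and let $X\in\mathcal D(x)$.

Suppose that $Y=X\cap T$ is neither $\emptyset$ nor $T$ for some $T\in\Pi(\mathcal D_0)$. The set $T^-\cup Y=T^-\cup(X\cap T^+)$ is tight for $x$. Let $e\in T-Y$. If some $e'\in Y$ belonged to $\operatorname{dep}(x,e)$, then $x+\eta(\chi_e-\chi_{e'})$ would be a point of $F$ at which $X$ is not tight. Hence $\operatorname{dep}(x,e)\subseteq T^+-Y$.

Taking the union of these sets with $T^-$, we find that $T^+-Y$ is tight for $x$. Thus $f_T(Y)+f_T(T-Y)=x(T)=f_T(T)$, contrary to (ii). So $X$ is a union of classes, and $X\in\mathcal D_0$ by (iii). Q.E.D.

For finite $E$, Theorem 4.2 is [11, Theorems 3.2 and 3.13].

### Measure Spaces

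Let $(E,\mathcal A,\mu)$ be a standard probability space and $\mathcal D=\mathcal A$. Call $f$ *$\mu$-continuous* if $\mu(X_n\triangle X)\to0$ implies $f(X_n)\to f(X)$. Then every base is $\mu$-continuous, so countably many sets separate the bases and $B(f)$ is metrizable. In particular, sequences suffice in Theorem 3.4.

Our examples are cut functions. Let $(\Lambda,\nu)$ be a finite measure space of *arcs*, with measurable initial and terminal maps $\partial^+,\partial^-:\Lambda\to E$ and a bounded measurable capacity $c\ge0$. Put

$$f(X)=\int_{\{\partial^+a\in X,\ \partial^-a\notin X\}}c\,d\nu,\qquad\partial\varphi(u)=\int\varphi(a)\{u(\partial^+a)-u(\partial^-a)\}\,d\nu.$$

Then $f$ is submodular and

$$B(f)=\{\partial\varphi\mid0\le\varphi\le c\}\tag{4.2}$$

(cf. [19, Lemma 3.4]). Indeed, the right side is a continuous linear image of a weak\* compact box in $L^\infty(\nu)$, and its support function is $\int c\,(u\circ\partial^+-u\circ\partial^-)^+d\nu=\hat f(u)$.

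**Theorem 4.3.** Let $(E,\mathcal A,\mu)$ be a standard probability space. If $\mu$ is purely atomic, then for every $\mu$-continuous submodular $f:\mathcal A\to R$ each nonempty closed face has the form $F(\mathcal D_0)$. Otherwise there is such an $f$ for which continuum many closed faces, among them $B(f)$ and a single point, have the same lattice of sets tight throughout the face.

**Proof:** In the purely atomic case, $f$ and its bases ignore null sets. So Theorem 4.2 applies to the set of atoms.

Otherwise, identify the atomless part with $[0,1)$, up to null sets and a constant factor in the measure. Let $U$ be an irrational rotation. Take $\Lambda=[0,1)$ with Lebesgue measure, and put $\partial^+a=a$, $\partial^-a=Ua$ and $c(a)=a$. The cut function $f$ is $\mu$-continuous.

If $\partial\varphi=\partial\varphi'$, then $\varphi-\varphi'$ is $U$-invariant, hence constant by ergodicity. If $\varphi,\varphi'$ lie in the box, then $|\varphi(a)-\varphi'(a)|\le a$, so the constant is zero. Thus $\partial$ is injective on the box, and the sets

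$$F_t=\{\partial\varphi\mid0\le\varphi\le c,\ \varphi=0\text{ on }(t,1)\}\qquad(0\le t\le1)$$

are distinct closed faces. They all contain $0$, with $F_0=\{0\}$ and $F_1=B(f)$.

A set $X$ tight for $0$ has $f(X)=0$. Then $X\cap[0,1)$ is almost invariant, so it is null or conull in $[0,1)$. Such sets are tight for every base. Q.E.D.

## 5. Remarks on the Closure Operation and Related Topics

The least closed face containing a base $x$ can be generated as follows. Put $H_0=\{x\}$. Let $H_{\beta+1}$ be the closure of $\bigcup_{y\in H_\beta}G(y)$, and at a limit ordinal take the closure of the union of the earlier sets. These closed convex sets increase until they reach a face, which is the required one.

Under (A), one step suffices in $B_1(f)$ by Lemma 4.1. If $B(f)$ is compact and metrizable, the process stops at a countable ordinal. The closure of a face of a general compact convex set need not be a face [17]. For base polyhedra, even with continuous $f$, no countable bound on the number of steps is possible.

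**Theorem 5.1.** For every countable ordinal $\alpha$ there is a $\mu$-continuous cut function on a standard atomless probability space such that, for $x=0$, the set $H_\alpha$ is not a face.

**Proof:** *Construction.* Take a tree of finite sequences $v$ of positive integers, with ordinal ranks $\rho(v)$, as follows. The root $o$ is the empty sequence and has rank $\alpha$. A node of rank $0$ has no children. Any other node $v$ has children $vn$ $(n\ge1)$ whose ranks are nondecreasing in $n$ and satisfy $\sup_n(\rho(vn)+1)=\rho(v)$. Put $\varepsilon_o=1$ and $\varepsilon_{vn}=1/n$.

Let $\Omega_o$ be the product of copies of $[0,1)$, with Lebesgue measure and coordinates $\omega_0,\omega_1,\dots$. Writing $|v|$ for the length of $v$, put

$$\Omega_{vn}=\{\omega\in\Omega_v\mid2^{-n-1}\le\omega_{|v|}<2^{-n}\}.$$

The measures of all the $\Omega_v$ add up to at most $2$. Let $U_v:\Omega_v\to\Omega_v$ rotate the coordinate $\omega_{|v|}$ by an irrational angle.

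The set $E$ consists of two copies $p_v(\Omega_v)$ and $q_v(\Omega_v)$ of each $\Omega_v$, and $\mu$ is its normalized measure. For $\omega\in\Omega_v$, the *arcs of $v$* are the following.

- The *main arc* $a_v(\omega):p_v(\omega)\to q_v(\omega)$, of capacity $1$.
- If $\omega\in\Omega_{vn}$ for a child $vn$, the arcs $b_v(\omega):q_v(\omega)\to q_{vn}(\omega)$ and $r_v(\omega):p_{vn}(\omega)\to p_v(U_v\omega)$, of capacity $\varepsilon_v$.
- Otherwise, one arc $b_v(\omega)=r_v(\omega):q_v(\omega)\to p_v(U_v\omega)$, of capacity $\varepsilon_v$.

Arcs carry the measure of their parameter $\omega$. Each point meets at most three arcs, so the cut function is $\mu$-continuous.

*Claim.* Suppose $|\psi|\le c$, $\partial\psi=0$, and $\psi\ge0$ on the arcs of all nodes of rank at least $\beta$. Then $\psi=0$ almost everywhere on the arcs of every node $v$ of rank greater than $\beta$.

By induction on $|v|$, we may assume that $\psi$ vanishes on the arcs of the parent of $v$, if there is one. For measurable $I\subseteq[0,1)$, consider the set of points belonging to $v$ or its descendants that have $\omega_{|v|}\in I$. Apart from arcs of the parent, only arcs $r_v$ enter or leave this set. Hence the measure

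$$I\longmapsto\int_{\{\omega\in\Omega_v\mid\omega_{|v|}\in I\}}\psi(r_v(\omega))\,d\omega$$

is invariant under the rotation, and so is a multiple of Lebesgue measure. Thus $\psi(r_v)$ has the same mean $\kappa\ge0$ on $\Omega_v$ and on every $\Omega_{vn}$.

Conservation across the set of all points of $vn$ and its descendants shows that $\psi(b_v)$ also has mean $\kappa$ on $\Omega_{vn}$. For large $n$ we have $\rho(vn)\ge\beta$, and conservation at $q_{vn}$ gives

$$\psi(b_v)=\psi(b_{vn})-\psi(a_{vn})\le1/n\qquad\text{on }\Omega_{vn}.$$

Therefore $\kappa=0$, and $\psi(r_v)=\psi(b_v)=0$. Conservation at $q_v$ gives $\psi(a_v)=0$, which proves the claim.

*The process is slow.* Let $Z_\beta$ be the compact set of all $\partial\varphi$ such that $0\le\varphi\le c$ and $\varphi=0$ on the arcs of nodes of rank at least $\beta$. Suppose that $\varphi_0$ is such a function and that

$$\partial\varphi_0=\lambda\partial\varphi+(1-\lambda)\partial\varphi'\qquad(0<\lambda<1,\ \ 0\le\varphi,\varphi'\le c).$$

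The claim, applied to $\psi=\lambda\varphi+(1-\lambda)\varphi'-\varphi_0$, gives $\partial\varphi\in Z_{\beta+1}$. By (4.2) and transfinite induction, $H_\beta\subseteq Z_\beta$ for all $\beta$. In particular, every member of $H_\alpha$ vanishes on $p_o(\Omega_o)$, since only arcs of the root meet this set.

*Every closed face through $0$ is larger.* Let $F\ni0$ be a closed face. Then $\Phi=\{\varphi\mid0\le\varphi\le c,\ \partial\varphi\in F\}$ is a weak\* closed face of the box and contains $0$. It contains the sum of any two of its members with disjoint supports, since their midpoint is also the midpoint of $0$ and the sum.

Let $1_v$ be the characteristic function of the main arcs of $v$. We show $1_v\in\Phi$ by induction on the rank. By the induction hypothesis and closedness, $\varphi_0=\sum_n1_{vn}\in\Phi$, the sum being zero for a leaf. Let $z_v$ be $1$ on the arcs of $v$, $-1$ on the main arcs of its children, and $0$ elsewhere. Then $\partial z_v=0$, so

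$$\varphi_1=\varphi_0+\lambda z_v\in\Phi\qquad\text{for }\lambda=\varepsilon_v/2.$$

The function $(\varphi_1-\lambda1_v)/(1-\lambda)$ lies in the box. Since $\Phi$ is a face, $1_v\in\Phi$.

Thus $\partial1_o\in F$, and this base does not vanish on $p_o(\Omega_o)$. Hence $F\ne H_\alpha$. Q.E.D.

Adding a large multiple of $\mu$ makes the functions of Theorems 4.3 and 5.1 nondecreasing and only translates their base polyhedra. Both phenomena therefore occur for the increasing submodular functions considered in [14].

Finally, Theorem 5.1 with $\alpha=1$ shows that $B(f_x)$ need not be a face. Thus (3.4) must be required at every base of $B(h)$, whereas for finite $E$ a single relative interior point determines the face. Lemma 3.3 supplies one chain for all these bases when $\mathcal D$ is Boolean. For other lattices, our general characterization is the pointwise one of Theorem 3.2.

## References

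[1] Aguiar, M., and Ardila, F.: Hopf monoids and generalized permutahedra. *Memoirs of the American Mathematical Society*, Vol. 289 (2023).

[2] Alfsen, E. M.: *Compact Convex Sets and Boundary Integrals*. Springer, Berlin, 1971.

[3] Ando, K., and Fujishige, S.: On structures of bisubmodular polyhedra. *Mathematical Programming*, Vol. 74 (1996), 293–317.

[4] Bérczi, K., Borbényi, M., Lovász, L., and Tóth, L. M.: Cycle matroids of graphings: from convergence to duality. arXiv:2406.08945.

[5] Bérczi, K., Imolay, A., and Schweitzer, Á.: Measurable matroids: foundations and min–max theorems. arXiv:2608.16464.

[6] Bixby, R. E., Cunningham, W. H., and Topkis, D. M.: The partial order of a polymatroid extreme point. *Mathematics of Operations Research*, Vol. 10 (1985), 367–378.

[7] Chen, Y., Liu, Z., Xiao, Y., and Zhang, J.: Extreme points of base polytope of submodular set functions and limit for quotient convergent graph sequence. arXiv:2504.14544.

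[8] Choquet, G.: Theory of capacities. *Annales de l'Institut Fourier*, Vol. 5 (1953/54), 131–295.

[9] Delbaen, F.: Convex games and extreme points. *Journal of Mathematical Analysis and Applications*, Vol. 45 (1974), 210–233.

[10] Ellis, A. J.: On faces of compact convex sets and their annihilators. *Mathematische Annalen*, Vol. 184 (1969), 19–24.

[11] Fujishige, S.: A characterization of faces of the base polyhedron associated with a submodular system. *Journal of the Operations Research Society of Japan*, Vol. 27, No. 2 (1984).

[12] Fujishige, S.: *Submodular Functions and Optimization*, second edition. Elsevier, Amsterdam, 2005.

[13] Lovász, L.: Submodular functions and convexity. *Mathematical Programming — The State of the Art*. Springer, Berlin, 1983, pp. 235–257.

[14] Lovász, L.: Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704.

[15] Murota, K.: *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

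[16] Postnikov, A., Reiner, V., and Williams, L.: Faces of generalized permutohedra. *Documenta Mathematica*, Vol. 13 (2008), 207–273.

[17] Roy, A. K.: Closures of faces of compact convex sets. *Annales de l'Institut Fourier*, Vol. 25, No. 2 (1975), 221–234.

[18] Schrijver, A.: *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin, 2003.

[19] Yu, J., Zhang, J., and Zhou, M.: Submodular flows and extreme flows on measurable spaces. arXiv:2606.01684.
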